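# Outperforming optimal regimes without identifying them

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a treatment effect is only bounded, different decision criteria select different regimes, and usually none of them is better under every law that fits the data. We show that an instrument, combined with the natural treatment value, changes this. A regime that randomizes where the instrument affects the mean outcome can be improved by a point identified amount, however wide the bounds are. If the conditional effect has a known modulus of continuity, a regime that switches treatment at such a covariate value is also uniformly dominated. We characterize the exceptions and find the largest gain that can be guaranteed. We then give a sharp threshold on the width of the bounds below which a computable regime matches or outperforms the true optimal regime, even if that regime is unidentified. For a balanced binary instrument, the threshold is the absolute intention-to-treat effect. Finally, we construct estimators that dominate randomized rules in finite samples. When trial data are also available and the intention-to-treat effect is bounded away from zero, the minimax regret decreases exponentially in the sample size, whereas it decreases polynomially for conventional regimes.

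*Keywords: Admissibility, Instrumental variables, Minimax regret, Natural treatment value, Partial identification*

## 1 Introduction

Treatment regimes are often learned from data in which physicians chose treatments using information that was never recorded. An instrumental variable (IV) then gives bounds on the effect of treatment (Balke and Pearl, 1997), but these bounds frequently contain zero.

The usual response is to adopt a decision criterion, such as maximin utility or minimax regret (Manski, 2009; Cui, 2021; Pu and Zhang, 2021). The choice of criterion appears to be a matter of preference. If the sign of the effect is unknown, treating more patients helps under some compatible laws and harms under others. Indeed, in a broad class of partially identified problems every decision rule is admissible (Montiel Olea et al., 2025).

A regime can also use the natural treatment value, that is, the treatment the patient was about to receive. The best such regime is called superoptimal because it is at least as good as both the conventional optimal regime and current practice (Stensrud et al., 2024). Laurendeau et al. (2024) derived bounds on its value. Under partial identification, however, superoptimality compares two regimes that may both be unknown. A decision maker needs a regime that can be computed from the observed law and is better under *every* compatible law. This article determines when such a regime exists.

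### 1.1 Our contribution

The mechanism is easiest to see when the instrument $Z$ is a fair coin. Let $A$ be the natural treatment value, and treat a patient if and only if $A=Z$. The value of this regime is

$$
\frac{\mathbb E(Y^0)+\mathbb E(Y^1)}{2}+\frac{\mathbb E(Y\mid Z=1)-\mathbb E(Y\mid Z=0)}{2}. \tag{1}
$$

The first term is the value of assigning treatment by a coin flip, and it is not identified. The second term is identified, and its sign is reversed by treating when $A\ne Z$. Thus a coin flip can be replaced by a regime that is better by a known amount. Neither monotonicity nor effect homogeneity is needed.

We develop this observation into four results.

1. Under a continuity condition, a conventional regime escapes domination only if it randomizes and switches treatment exclusively where the instrument has no effect on the mean outcome (Theorem 1). This applies to all the standard criteria, and to the true optimal regime.
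2. We find the exact reduction in minimax regret, and the exact width of the bounds below which the true optimal or superoptimal regime can always be matched (Theorem 2).
3. Randomized rules remain dominated when the observed law must be estimated (Theorem 3).
4. We give matching upper and lower bounds for a transition from polynomial to exponential minimax regret (Theorem 4).

### 1.2 Relation to previous work

Regimes based on natural treatment values were studied by Bareinboim et al. (2015) and Stensrud et al. (2024). The latter also showed that adding the instrument to such a regime can increase its value. Laurendeau et al. (2024) bounded effects conditional on the natural treatment value and the instrument, and applied decision criteria within these strata. Their guaranteed improvement over current practice arises where the sign of a conditional effect is identified. The same is true of the IV-improved regimes of Chen and Zhang (2023). The improvements below require no such sign. Our Lemma 1 rearranges a known formula for effects on the treated (Geneletti and Dawid, 2011; Laurendeau et al., 2024).

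Qiu et al. (2021) considered interventions on the instrument, whereas we leave its distribution unchanged. Lin and Syrgkanis (2026) also study policy improvement with instruments; we have not made a detailed comparison with that preprint.

Randomized minimax regret rules were derived by Manski (2009), Stoye (2012) and Cui (2021). These rules, like those in Montiel Olea et al. (2025), select a treatment probability without using $A$. Our inadmissibility results therefore do not contradict theirs.

Finally, our results are related to learning with abstention. Bousquet and Zhivotovskiy (2021) and Sawarni et al. (2025) obtained fast rates by *assuming* an action that is better than a coin flip by a fixed bonus. The idea that such a bonus absorbs small estimation errors also appears in Zhu and Nowak (2022), and we use it in Theorems 2 and 4. Equation (1) constructs this action and identifies its bonus from confounded data.

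## 2 Data structure, estimands and basic properties

We observe covariates $L\in\mathcal L$, an instrument $Z$ with finitely many levels, a treatment $A\in\{0,1\}$ and an outcome $Y$, with joint law $P$. Larger outcomes are preferred. The potential outcomes $Y^0$ and $Y^1$ are integrable.

**Assumption 1** (Consistency). $Y=Y^A$.

**Assumption 2** (Instrument). For all $a$ and $z$, $P(Z=z\mid L)>0$ and $\mathbb E(Y^a\mid Z,L)=\mathbb E(Y^a\mid L)$.

These assumptions are maintained throughout. Write $\mu_a(l)=\mathbb E(Y^a\mid L=l)$, and let $\tau=\mu_1-\mu_0$ be the conditional average treatment effect (CATE). The following functions are identified:

$$
m(z,l)=\mathbb E(Y\mid Z=z,L=l),\qquad m(l)=\mathbb E(Y\mid L=l),\qquad R(l)=\max_z m(z,l)-\min_z m(z,l).
$$

When $Z$ is binary, we write $\lambda(l)=P(Z=1\mid L=l)$ and $\Delta(l)=m(1,l)-m(0,l)$. Thus $\Delta$ is the intention-to-treat effect and $R=|\Delta|$.

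**Definition 1** (Regimes). A regime $g$ assigns treatment 1 with probability $g(A,Z,L)$, and its value is $V(g)=\mathbb E(Y^g)$. A regime is *conventional* if it depends only on $L$, and is then denoted by $p$. The optimal regime $g_{\mathbf{opt}}$ is the best conventional regime. The superoptimal regime $g_{\mathbf{sup}}$ is the best regime that depends only on $(A,L)$.

Let $r_1(z,l)=g(0,z,l)$ and $r_0(z,l)=1-g(1,z,l)$. Then $r_a$ is the probability of replacing the natural value $1-a$ by $a$. We call $q_a(l)=\mathbb E\{r_a(Z,l)\mid L=l\}$ the *override rates*. A conventional regime has $r_1=p$ and $r_0=1-p$.

**Lemma 1.** *For every regime,*

$$
\mathbb E(Y^g\mid L=l)=m(l)+\sum_{a=0}^1\mathbb E\big[r_a(Z,l)\{\mu_a(l)-m(Z,l)\}\mid L=l\big]. \tag{2}
$$

Given $P$, the value therefore depends on the counterfactual law only through $\mu=(\mu_0,\mu_1)$, and we write $V_\mu(g)$. The conditional values of $g_{\mathbf{opt}}$ and $g_{\mathbf{sup}}$ are $\mu_0+\tau^+$ and $m+\sum_a(\mu_a-m)^+$, where $x^+=\max(x,0)$. Proofs are given in Appendix B.

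## 3 Domination

### 3.1 Preliminary definitions

Let $\Theta$ be the nonempty set of pairs $\mu$ that are compatible with $P$ and with the investigator's assumptions.

**Definition 2** (Guaranteed gain). The guaranteed gain over $g$ is

$$
\Gamma(g)=\sup_{g'}\inf_{\mu\in\Theta}\{V_\mu(g')-V_\mu(g)\}.
$$

We say that $g$ is *dominated* if $\Gamma(g)>0$.

For a class $\mathcal T$ of integrable functions, let $\Theta_{\mathcal T}$ contain all integrable pairs with $\mu_1-\mu_0\in\mathcal T$. This is the sharp identified set when $\tau\in\mathcal T$ is the only further assumption, the outcome range is unrestricted, and $0<P(A=1\mid Z,L)<1$. Indeed, any pair $\mu$ is generated by

$$
Y^a=Y+I(A\ne a)\,\frac{\mu_a(L)-m(Z,L)}{P(A\ne a\mid Z,L)}.
$$

A guarantee that holds on $\Theta_{\mathcal T}$ also holds on its subsets, such as those obtained from a binary outcome.

### 3.2 An identified gain

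By (2), an override is most valuable at the instrument levels where the observed outcome is worst.

**Definition 3** (Sorted regime). Given override rates $q_0(l)$ and $q_1(l)$, order the levels $z$ by increasing $m(z,l)$, breaking ties by label. For each $a$, set $r_a(z,l)=1$ in this order until the rate $q_a(l)$ is reached, using a fraction at the last level if necessary, and set $r_a=0$ at the remaining levels. We write $p^\sharp$ for the sorted regime with $q_1=p$ and $q_0=1-p$.

For $q\in[0,1]$, define the identified functions

$$
\phi_l(q)=\max_r\ \mathbb E\big[r(Z)\{m(l)-m(Z,l)\}\mid L=l\big],\qquad \Phi_l(q)=\phi_l(q)+\phi_l(1-q),
$$

where the maximum is over $0\le r\le1$ with $\mathbb E\{r(Z)\mid L=l\}=q$.

**Proposition 1** (Identified gain). *Under every $\mu$, the sorted regime is best among all regimes with the same override rates. Its conditional value is*

$$
m+\sum_a\{q_a(\mu_a-m)+\phi_l(q_a)\}.
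$$

*In particular,*

$$
V_\mu(p^\sharp)-V_\mu(p)=\mathbb E[\Phi_L\{p(L)\}]\quad\text{for every }\mu. \tag{3}
$$

*The functions $\phi_l$ and $\Phi_l$ are concave, vanish at 0 and 1, and are positive on $(0,1)$ when $R(l)>0$. Moreover, $\Phi_l'(0)=R(l)=-\Phi_l'(1)$. For a binary instrument,*

$$
\Phi_l(q)=|\Delta(l)|\,\kappa_l(q),\qquad \kappa_l(q)=\min\{q,\,1-q,\,\lambda(l),\,1-\lambda(l)\}.
$$

Hence every conventional regime that randomizes with positive probability on $\{R>0\}$ is dominated. No assumption beyond Assumptions 1 and 2 is used.

### 3.3 Deterministic regimes

Equation (3) gives no gain when $p$ is deterministic. However, we can first introduce randomization and then sort. The next result gives the best trade-off. Let $\Psi_l(t)=\max_{0\le q\le1}\{qt+\Phi_l(q)\}$.

**Proposition 2** (Largest guaranteed gain). *Let $\mathcal T$ be convex and $\Theta\subseteq\Theta_{\mathcal T}$. For every conventional regime $p$,*

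$$
\Gamma(p)\ \ge\ \inf_{\tau\in\mathcal T}\mathbb E\big[\Psi_L\{\tau(L)\}-p(L)\tau(L)\big]. \tag{4}
$$

*A regime of the form $q^\sharp$ guarantees the right side. Equality holds if $\Theta=\Theta_{\mathcal T}$.*

For deterministic $p$, the integrand vanishes exactly when $(2p-1)\tau\ge R$. To escape domination, it is therefore not enough that $p$ agrees with the sign of some compatible CATE. It must agree with a margin as large as the effect of the instrument. A continuous function cannot change sign while keeping a positive margin.

**Assumption 3** (Continuity). $\mathcal L$ is a compact metric space and is the support of $L$. Each $m(z,\cdot)$ is continuous. The CATEs of the pairs in $\Theta$ have a common modulus of continuity.

For example, any finite bound on the Lipschitz constant of $\tau$ gives the last condition. Let $\mathcal O=\{l:R(l)>0\}$. We call a function *unswitched* if, almost everywhere on $\mathcal O$, it equals a $\{0,1\}$-valued function that is locally constant on $\mathcal O$.

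**Theorem 1** (Characterization of undominated regimes). *Suppose that Assumption 3 holds.*

*(i) Every conventional regime that is not unswitched is dominated. The dominating regime depends only on the original regime, $P$ and the modulus of continuity.*

*(ii) Conversely, suppose that $\mathcal L\subset\mathbb R^d$ is convex, $R$ is $\Lambda$-Lipschitz, and $\Theta=\Theta_{\mathcal T}$ for the class $\mathcal T$ of $\Lambda$-Lipschitz functions. Then no unswitched conventional regime is dominated.*

*(iii) Suppose that the functions $\mu_0$ and $\mu_1$ in $\Theta$ also have a common modulus of continuity. Then a regime $g(A,L)$ is dominated unless both $g(0,\cdot)$ and $g(1,\cdot)$ are unswitched.*

**Corollary 1.** *Under Assumption 3, if $\mathcal L$ is connected and $R>0$ everywhere, then every conventional regime is dominated, except possibly treating everyone and treating no one.*

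The theorem does not depend on how a regime was selected. It covers the optimist, pessimist, opportunist and healthcare criteria of Cui (2021), and hence the IV-optimal regime of Pu and Zhang (2021). Part (iii) covers their $(L,A)$-versions in Laurendeau et al. (2024). These regimes switch where a function of the bounds crosses zero, which need not be where $R=0$.

One familiar regime does pass the test. If a binary instrument increases treatment uptake, then $I\{\Delta(l)>0\}$ treats according to the sign of the conditional Wald estimand. It is unswitched, whether or not the conditions that make it optimal (Cui and Tchetgen Tchetgen, 2021) hold.

### 3.4 Matching regimes that are not identified

We now compare computable regimes with the *unknown* regimes $g_{\mathbf{opt}}$ and $g_{\mathbf{sup}}$. We fix a covariate value and omit it from the notation. The guarantees can then be applied in each stratum and averaged.

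For an interval $\mathcal I=[\mathbf L,\mathbf U]$, let $q(\mathcal I)$ be the minimax regret treatment probability of Manski (2009). It equals $\mathbf U/(\mathbf U-\mathbf L)$ if $\mathbf L<0<\mathbf U$, and $I(\mathbf U>0)$ otherwise. For $B\in\{\Phi,\phi\}$, define

$$
D(\mathcal I,B)=(\mathbf U-\mathbf L)\,q(\mathcal I)\{1-q(\mathcal I)\}-B\{q(\mathcal I)\},\qquad
w(B)=\inf_{0<q<1}\frac{B(q)}{q(1-q)} .
$$

The first term of $D$ is the conventional minimax regret.

**Theorem 2** (Exact regret and sharp thresholds).

*(i) Let $\Theta=\{\mu:\tau\in\mathcal I\}$. The regime $g=q(\mathcal I)^\sharp$ satisfies*

$$
\sup_{\mu\in\Theta}\{V_\mu(g_{\mathbf{opt}})-V_\mu(g)\}=D(\mathcal I,\Phi).
$$

*If this number is positive, no regime has smaller worst-case regret.*

*(ii) Let $\Theta=\{\mu:\mu_a-m\in\mathcal I_a,\ a=0,1\}$. The sorted regime $g$ with $q_a=q(\mathcal I_a)$ satisfies*

$$
\sup_{\mu\in\Theta}\{V_\mu(g_{\mathbf{sup}})-V_\mu(g)\}=D(\mathcal I_0,\phi)+D(\mathcal I_1,\phi).
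$$

*If both terms are positive, no regime has smaller worst-case regret.*

*(iii) In (i), a regime that is at least as good as $g_{\mathbf{opt}}$ throughout $\Theta$ exists for every interval of width $w$ if and only if $w\le w(\Phi)$. In (ii), a regime that is at least as good as $g_{\mathbf{sup}}$ throughout $\Theta$ exists for every pair of intervals of width $w$ if and only if $w\le w(\phi)$. For a binary instrument,*

$$
w(\Phi)=|\Delta|\min\{1,\,4\lambda,\,4(1-\lambda)\},\qquad w(\phi)=|\Delta|\min\{\lambda,\,1-\lambda\}.
$$

Thus, when $1/4\le\lambda\le3/4$, bounds on the CATE of width at most $|\Delta|$ suffice to do as well as someone who knows the CATE. Below the second threshold, a computable regime has the full superoptimality property: it is at least as good as both $g_{\mathbf{opt}}$ and current practice.

The bounds may come from any source, including a trial with bounded transport bias. With only a monotone binary instrument, $\tau=\Delta$ is always compatible with the data. Bounds narrower than $|\Delta|$ then already identify the sign, and the benefit of Theorem 2(i) is the reduction in regret.

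### 3.5 Sorted regimes in practice

The guarantees require the law of $(L,Z,A,Y^0,Y^1)$ to be preserved when the regime is implemented. This deserves attention, because sorted regimes sometimes reverse the natural decision, and a physician who anticipates this may report differently.

On $\Theta_{\mathcal T}$, reversal cannot be avoided. The proof of Proposition 2 shows that a regime dominating $p$ has $q_0+q_1=1$. If also $g(1,z,l)\ge g(0,z,l)$ for all $z$ and $l$, then $r_0+r_1\le1$, so $r_0+r_1=1$ and the regime ignores $A$. The results are therefore most directly applicable when $A$ is not strategic, for example when it is the output of an existing triage system. Sorting can also change the proportion treated, so treatment costs should be included in $Y$.

## 4 Case study: Balke–Pearl bounds

In both examples, $Y$ is binary and $Z$ is a fair coin.

**Example 1** (Standard criteria are dominated). Let $L$ be uniform on $[0,1]$. At each $l$, half of the patients are compliers, with success probability $0.6$ if treated and $0.4$ otherwise. A quarter are always-takers, with observed success probability $l$. The rest are never-takers, with observed success probability $1-l$. Then $\Delta=0.1$, and the sharp bounds are

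$$
l/2-0.4\le\tau(l)\le l/2+0.1 .
$$

The randomized minimax regret regime is $p(l)=\min(l+0.2,1)$. By (3), sorting increases its value by exactly $0.023$ under every compatible law. Its worst-case regret falls from $0.075$ to $0.052$.

The optimist, pessimist and opportunist treat when $l>c$ with $c=0.3$, and the healthcare criterion uses $c=0.8$. Suppose that $\tau$ is 1-Lipschitz. Modify any of these regimes by treating patients with $|L-c|\le0.1$ if and only if $A=Z$. By (1), the gain is

$$
0.2\cdot\frac{0.1}{2}-\frac12\int_0^{0.1}\{\tau(c+s)-\tau(c-s)\}\,ds\ \ge\ 0.005 .
$$

**Example 2** (Outperforming unidentified regimes). Let $Z$ indicate which of two physicians sees the patient. Each treats half of their patients. The success probability is $0.7$ for physician 1 and $0.3$ for physician 0, in both treatment groups. The sharp bounds are $0.35\le\mu_a\le0.65$, and $m=0.5$. Hence neither $g_{\mathbf{opt}}$ nor either decision of $g_{\mathbf{sup}}$ is identified.

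Nevertheless, $D(\mathcal I,\Phi)=-0.05$ and $D(\mathcal I_a,\phi)=-0.025$. Treating if and only if $A=Z$ outperforms $g_{\mathbf{opt}}$, $g_{\mathbf{sup}}$ and current practice by at least $0.05$ under every compatible law.

## 5 Estimation

In this section, $Z$ is binary, $\lambda$ is known and $Y\in[0,1]$.

### 5.1 Domination in finite samples

Sorting requires the sign of $\Delta$, which may be estimated incorrectly. We show that this need not cause an expected loss at any sample size.

Overriding first at $Z=0$ changes the conditional value of $p$ by $\kappa_l(p)\Delta$, and overriding first at $Z=1$ changes it by $-\kappa_l(p)\Delta$. By mixing the two orders, for any function $h$ with $|h|\le\kappa_l(p)$ we obtain a regime $p^h$ such that

$$
V(p^h)=V(p)+\mathbb E\{h(L)\Delta(L)\}. \tag{5}
$$

Let $\hat p$ be any conventional regime estimated from $n$ i.i.d. observations, and fix $1\le s\le n$. Let $k(l)\ge0$ be computed from the last $n-s$ observations and satisfy $k(l)\le\kappa_l\{\hat p(l)\}$ for all values of the first $s$. Fix a partition $\mathcal L_1,\dots,\mathcal L_J$ of $\mathcal L$. For $i\le s$, independently draw $W_i\in\{-1,1\}$ with mean

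$$
k(L_i)(2Y_i-1)\left\{\frac{Z_i}{\lambda(L_i)}-\frac{1-Z_i}{1-\lambda(L_i)}\right\}.
$$

This mean lies in $[-1,1]$ because $k\le\min(\lambda,1-\lambda)$. Put $T_j=\sum_{i\le s}W_iI(L_i\in\mathcal L_j)$. Finally, let $\hat g=\hat p^{\,h}$, where $h=k\operatorname{sign}(T_j)$ on $\mathcal L_j$.

**Theorem 3** (Finite-sample domination). *Let $\Delta_J$ be the conditional mean of $\Delta(L)$ given the cell containing $L$. For every $n$ and every law with instrument propensity $\lambda$,*

$$
\mathbb E\{V(\hat g)\}-\mathbb E\{V(\hat p)\}\ \ge\ \Big[\mathbb E\{k(L)|\Delta(L)|\}-\mathbb E|\Delta(L)-\Delta_J(L)|-\sqrt{J/s}\Big]^+ .
$$

*The left side is strictly positive unless $\int_{\mathcal L_j}k\Delta\,dP=0$ almost surely for all $j$.*

Suppose that changing one observation changes $\hat p(l)$ by at most $\epsilon_n\to0$. This holds for any rule averaged over all subsamples of a size that is $o(n)$. We may then take $k=[\kappa_l\{\hat p_0(l)\}-s\epsilon_n]^+$, where $\hat p_0$ replaces the first $s$ observations by fixed values. If $s\epsilon_n\to0$, $J/s\to0$ and $\Delta_J\to\Delta$ in mean, the gain is at least $\mathbb E[\Phi_L\{\hat p(L)\}]-o(1)$. Thus $\hat g$ is never worse in expectation, and it asymptotically obtains the whole gain in (3).

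### 5.2 Minimax regret with trial data

Suppose now that a trial identifies the CATE. Let $\mathcal M(\gamma)$ contain the laws with the following properties:

- $L$ is uniform on $[0,1]^d$ and the potential outcomes are binary;
- $Z$ is a fair coin, independent of $(L,Y^0,Y^1)$;
- both $f=\tau$ and $f=\Delta$ satisfy $|f(l)-f(l')|\le\|l-l'\|_\infty^\beta$, for a fixed $0<\beta\le1$;
- $|\Delta(l)|\ge\gamma$ for all $l$.

We observe $n$ copies of $(L,Z,A,Y)$ and, independently, $n$ copies of $(L,Z,A,X,Y^X)$, where the trial treatment $X$ is an independent fair coin. Define

$$
\mathcal R_n(\gamma)=\inf_{\hat g}\sup_{\mathcal M(\gamma)}\big[V(g_{\mathbf{opt}})-\mathbb E\{V(\hat g)\}\big].
$$

Let $\mathcal R_n^{\mathrm{conv}}(\gamma)$ be the same quantity when $\hat g$ must be conventional.

**Theorem 4** (Minimax rates). *Let $\rho_n=n^{-\beta/(2\beta+d)}$. There are constants $c,C>0$, depending only on $\beta$ and $d$, such that for all $n\ge1$ and $0\le\gamma\le1/24$,*

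$$
c\rho_n\le\mathcal R_n^{\mathrm{conv}}(\gamma)\le C\rho_n,
$$

$$
c\rho_n\exp(-Cn\gamma^{2+d/\beta})\le\mathcal R_n(\gamma)\le C\rho_n\exp(-cn\gamma^{2+d/\beta}).
$$

Conventional plug-in rules attain exponential rates when the effect is bounded away from zero (Audibert and Tsybakov, 2007). Here $\tau$ may be arbitrarily close to zero on sets of any size. The condition is instead on $\Delta$, and it can be examined before the trial is conducted.

The upper bound is attained by a simple regime based on histogram estimates $\hat\tau$ and $\hat\Delta$:

$$
\hat g(a',z,l)=
\begin{cases}
I\{\hat\tau(l)>0\}, & |\hat\tau(l)|>|\hat\Delta(l)|/2,\\
I(a'=z), & |\hat\tau(l)|\le|\hat\Delta(l)|/2,\ \hat\Delta(l)\ge0,\\
I(a'\ne z), & \text{otherwise.}
\end{cases} \tag{6}
$$

## 6 Future directions

The explicit gains rely on treatment being binary. Appendix A characterizes when randomization is dominated for non-binary treatments, but gives no formula for the gain.

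We also leave time-varying treatments open. In that setting, the relevant effect of an early instrument depends on the regime followed later and is generally not identified. The initiation regimes of Laurendeau et al. (2026) may be a useful class in which to seek similar guarantees.

## References

Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Annals of Statistics* 35.

Balke, A. and Pearl, J. (1997). Bounds on treatment effects from studies with imperfect compliance. *Journal of the American Statistical Association* 92.

Bareinboim, E., Forney, A. and Pearl, J. (2015). Bandits with unobserved confounders: a causal approach. *Advances in Neural Information Processing Systems* 28.

Bousquet, O. and Zhivotovskiy, N. (2021). Fast classification rates without standard margin assumptions. *Information and Inference* 10.

Chen, S. and Zhang, B. (2023). Estimating and improving dynamic treatment regimes with a time-varying instrumental variable. *Journal of the Royal Statistical Society B* 85.

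Cui, Y. (2021). Individualized decision-making under partial identification: three perspectives, two optimality results, and one paradox. *Harvard Data Science Review* 3.

Cui, Y. and Tchetgen Tchetgen, E. (2021). A semiparametric instrumental variable approach to optimal treatment regimes under endogeneity. *Journal of the American Statistical Association* 116.

Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences* 39.

Geneletti, S. and Dawid, A. P. (2011). Defining and identifying the effect of treatment on the treated. In *Causality in the Sciences*. Oxford University Press.

Laurendeau, J. D., Sarvet, A. L. and Stensrud, M. J. (2024). Improved bounds and inference on optimal regimes. arXiv:2404.11510.

Laurendeau, J. D., Sarvet, L. and Stensrud, M. J. (2026). Optimal sequential decision-making with initiation regimes. arXiv:2609.29844.

Lin, S. and Syrgkanis, V. (2026). Policy improvement with terrible but valid instruments. arXiv:2611.38506.

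Manski, C. F. (2009). Diversified treatment under ambiguity. *International Economic Review* 50.

Montiel Olea, J. L., Qiu, C. and Stoye, J. (2025). Decision theory for treatment choice problems with partial identification. arXiv:2312.17623.

Pu, H. and Zhang, B. (2021). Estimating optimal treatment rules with an instrumental variable: a partial identification learning approach. *Journal of the Royal Statistical Society B* 83.

Qiu, H., Carone, M., Sadikova, E., Petukhova, M., Kessler, R. C. and Luedtke, A. (2021). Optimal individualized decision rules using instrumental variable methods. *Journal of the American Statistical Association* 116.

Sawarni, A., Jin, J., Whitehouse, J. and Syrgkanis, V. (2025). Policy learning with abstention. arXiv:2510.19672.

Stensrud, M. J., Laurendeau, J. D. and Sarvet, A. L. (2024). Optimal regimes for algorithm-assisted human decision-making. *Biometrika* 111.

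Stoye, J. (2012). Minimax regret treatment choice with covariates or with limited validity of experiments. *Journal of Econometrics* 166.

Zhu, Y. and Nowak, R. (2022). Efficient active learning with abstention. *Advances in Neural Information Processing Systems* 35.

## Appendix

Appendix A treats non-binary treatments, and Appendix B contains the proofs of the results in the main text.

### A Non-binary treatments

Let $A$ take finitely many values, let the potential outcomes be binary, and omit covariates. Suppose that $A=A^Z$ and that $Z$ is independent of all the $Y^a$ and $A^z$ jointly. Define domination as in Definition 2, with the infimum taken over all such laws that have observed margin $P$.

**Proposition 3.** *A lottery with support $\mathcal S$ is dominated by a regime that assigns only treatments in $\mathcal S$ if and only if $P$ is incompatible with the sharp null hypothesis that $Y^a$ is the same for all $a\in\mathcal S$.*

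*Proof.* Under the null hypothesis, all regimes with assignments in $\mathcal S$ have the same value. A compatible null law therefore rules out domination.

Conversely, suppose that the lottery is not dominated. The compatible laws form a polytope, and the value is bilinear in the law and the regime. By the minimax theorem, the lottery is best among these regimes under some compatible law. It gives positive probability to every $a\in\mathcal S$ in every cell $(a',z)$. Hence $P(Y^a=1,A^z=a')$ is the same for all $a\in\mathcal S$ under that law.

Replace all the $Y^a$, $a\in\mathcal S$, by one of them. This preserves $P(A^z=a')$ and $P(Y^{a'}=1,A^z=a')$ for all $a'$ and $z$, so it preserves $P$. The new law satisfies the null hypothesis. ∎

### B Proofs

#### B.1 Proofs of Lemma 1 and Proposition 1

By consistency, $I(A=1-a)(Y^a-Y)=Y^a-Y$. Averaging over the randomization in $g$ gives

$$
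\mathbb E(Y^g-Y\mid Z,L)=\sum_a r_a(Z,L)\,\mathbb E(Y^a-Y\mid Z,L)=\sum_a r_a(Z,L)\{\mu_a(L)-m(Z,L)\}.
$$

This proves Lemma 1.

The $a$th term in (2) equals

$$
q_a(\mu_a-m)+\mathbb E[r_a(Z,l)\{m(l)-m(Z,l)\}\mid L=l].
$$

For fixed $q_a$, moving override mass to a level with smaller $m(z,l)$ cannot decrease this expression. The sorted regime therefore attains $\phi_l(q_a)$. Taking $q_1=p$ and $q_0=1-p$ gives (3).

The function $\phi_l$ is piecewise linear, and its slopes are the numbers $m(l)-m(z,l)$ in decreasing order. It is therefore concave, and it vanishes at both endpoints. Its first slope is positive when $R(l)>0$, so it is then positive on $(0,1)$. The function $\Phi_l$ inherits these properties, and

$$
\Phi_l'(0)=\phi_l'(0)-\phi_l'(1)=R(l)=-\Phi_l'(1).
$$

For binary $Z$, let $\alpha$ be the probability of the level with the smaller mean outcome. Then

$$
\phi_l(q)=|\Delta|\min\{q(1-\alpha),\ \alpha(1-q)\}. \tag{7}
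$$

Adding the values at $q$ and $1-q$ gives $|\Delta|\kappa_l(q)$. For a fixed order of the two levels, the gain is linear in $\Delta$, which also proves (1) and (5). ∎

#### B.2 Proof of Proposition 2

We use the following form of the minimax theorem (Fan, 1953). Let $\mathcal Q$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal T$ be convex. If a real function $F(q,\tau)$ is concave and upper semicontinuous in $q$ and convex in $\tau$, then $\max_q\inf_\tau F=\inf_\tau\max_qF$.

Let $\mathcal Q$ be the set of $[0,1]$-valued functions of $L$, which is weakly compact in $L^2(P)$. By (3), the gain of $q^\sharp$ over $p$ is

$$
F(q,\tau)=\mathbb E\big[\{q(L)-p(L)\}\tau(L)+\Phi_L\{q(L)\}\big].
$$

This is affine in $\tau$ and concave in $q$. It is norm continuous on $\mathcal Q$ by dominated convergence, since $0\le\Phi_L\le2\,\mathbb E\{|m(L)-m(Z,L)|\mid L\}$. A concave norm-continuous function is weakly upper semicontinuous. Applying the minimax theorem and maximizing pointwise over $q$ shows that $\max_q\inf_\tau F$ equals the right side of (4).

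Now let $\Theta=\Theta_{\mathcal T}$, and let $g$ have override rates $q_0$ and $q_1$. Add $t\operatorname{sign}(1-q_0-q_1)$ to both $\mu_0$ and $\mu_1$. The pair remains in $\Theta$, and by (2) the gain of $g$ over $p$ changes by $-t\,\mathbb E|1-q_0-q_1|$. Letting $t\to\infty$ shows that the worst-case gain is $-\infty$ unless $q_0+q_1=1$ almost surely. In that case, Proposition 1 shows that $g$ is no better than $q_1^\sharp$. This proves equality. ∎

#### B.3 Proofs of Theorem 1 and Corollary 1

*(i)* Let $\mathcal T$ be the convex class of all functions with the given modulus of continuity. Define

$$
\ell(l,t)=\Psi_l(t)-p(l)t .
$$

This function is 1-Lipschitz in $t$, and $\ell(l,t)\ge\Phi_l\{p(l)\}\ge0$. By Proposition 2, it suffices to show that $p$ is unswitched if $\mathbb E\,\ell\{L,\tau_j(L)\}\to0$ for some sequence $\tau_j\in\mathcal T$.

The endpoint slopes of $\Phi_l$ give $\Psi_l(t)=t^+$ when $|t|\ge R(l)$. Truncating $\tau_j$ at $\pm\max_lR(l)$ therefore does not increase $\ell$, and it preserves the modulus. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a continuous function $\tau$. Then $\ell\{L,\tau(L)\}=0$ almost surely.

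For almost every $l\in\mathcal O$, it follows that $\Phi_l\{p(l)\}=0$, so $p(l)\in\{0,1\}$. It also follows that $p(l)$ maximizes $q\mapsto q\tau(l)+\Phi_l(q)$. The endpoint slopes then give $\tau(l)\ge R(l)$ if $p(l)=1$, and $\tau(l)\le-R(l)$ if $p(l)=0$.

The open set $\{|\tau|<R\}$ thus has probability zero. It is empty because $L$ has full support. Hence $\tau$ has no zero in $\mathcal O$, and $I(\tau>0)$ is locally constant there. Since $p=I(\tau>0)$ almost everywhere on $\mathcal O$, $p$ is unswitched.

*(ii)* Take the version of $p$ that is $\{0,1\}$-valued and locally constant on $\mathcal O$. On $\mathcal O$, set

$$
\mu_{p(l)}(l)=\max_zm(z,l),\qquad \mu_{1-p(l)}(l)=\min_zm(z,l).
$$

Outside $\mathcal O$, set $\mu_0=\mu_1=m$. Under this pair, $p$ maximizes every term in (2), so no regime is better than $p$.

It remains to check that the CATE $\tau=(2p-1)R$ is $\Lambda$-Lipschitz. If $\tau(l)\tau(l')\ge0$, then $|\tau(l)-\tau(l')|=|R(l)-R(l')|$. Otherwise, the segment from $l$ to $l'$ contains a zero of $R$, because $p$ is locally constant on $\mathcal O$. Then $|\tau(l)-\tau(l')|=R(l)+R(l')\le\Lambda\|l-l'\|$. Hence $\mu\in\Theta$ and $\Gamma(p)=0$.

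*(iii)* Suppose that $g$ is not dominated, and fix $a$. Replace $r_a(l)$ by an arbitrary $r(z,l)\in[0,1]$, leaving $r_{1-a}$ unchanged. By (2), the gain is $\mathbb E[\{r(Z,L)-r_a(L)\}\{\mu_a(L)-m(Z,L)\}]$. The minimax argument in B.2 gives

$$
\inf_{f\in\mathcal T}\mathbb E\big[\{f(L)-m(Z,L)\}^+-r_a(L)\{f(L)-m(Z,L)\}\big]=0,
$$

where $\mathcal T$ now contains all functions with the modulus of $\mu_a$.

The integrand is nonnegative and does not increase when $f$ is truncated at $\pm\max_{z,l}|m(z,l)|$. As in (i), it vanishes almost surely for some continuous $f$. Every instrument level has positive probability. Hence, almost everywhere, $r_a=1$ when $f>\min_zm(z,\cdot)$ and $r_a=0$ when $f<\max_zm(z,\cdot)$.

The open set where both inequalities hold has probability zero and is therefore empty. Thus $\mathcal O$ is the disjoint union of the relatively closed sets $\{f\ge\max_zm\}$ and $\{f\le\min_zm\}$. Almost everywhere on these sets, $r_a$ equals 1 and 0, respectively. Hence $r_a$ is unswitched.

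Corollary 1 follows from (i), because a locally constant function on a connected space is constant. ∎

#### B.4 Proof of Theorem 2

Let $B$ be concave with $B(0)=B(1)=0$. Put $q^*=q(\mathcal I)$ and

$$
G(q)=\max_{x\in\mathcal I}\{x^+-qx-B(q)\}.
$$

We first show that $G(q^*)=D(\mathcal I,B)$, and that $q^*$ minimizes $G$ if this number is positive.

If $q^*\in\{0,1\}$, both sides are zero. Otherwise, $G(q)=\max\{(1-q)\mathbf U,-q\mathbf L\}-B(q)$. At $q^*$, both terms in the maximum equal $(\mathbf U-\mathbf L)q^*(1-q^*)$, which gives the identity.

By concavity, $B(q)/(1-q)$ is nondecreasing and $B(q)/q$ is nonincreasing. Therefore

$$
G(q)\ge(1-q)\Big\{\mathbf U-\frac{B(q)}{1-q}\Big\}\ge\frac{1-q}{1-q^*}\,G(q^*)\quad\text{for }q<q^*,
$$

$$
G(q)\ge q\Big\{-\mathbf L-\frac{B(q)}{q}\Big\}\ge\frac{q}{q^*}\,G(q^*)\quad\text{for }q>q^*.
$$

This proves the claim.

For (i), the regret of $q^\sharp$ is $\tau^+-q\tau-\Phi(q)$. As in B.2, any other regime either has infinite worst-case regret or is no better than some $q^\sharp$. Apply the claim with $B=\Phi$.

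For (ii), Proposition 1 allows us to consider only sorted regimes. Their regret is $\sum_a\{x_a^+-q_ax_a-\phi(q_a)\}$, where $x_a=\mu_a-m$. The two terms can be maximized and minimized separately. Apply the claim with $B=\phi$.

For (iii), $w\le w(B)$ implies $D(\mathcal I,B)\le0$ for every interval of width $w$. If $w>w(B)$, choose $q\in(0,1)$ with $B(q)<wq(1-q)$. The interval $\mathcal I=[-w(1-q),wq]$ then has $D(\mathcal I,B)>0$. Use this interval in (i), or for both $\mathcal I_0$ and $\mathcal I_1$ in (ii).

For binary $Z$, put $\lambda_*=\min(\lambda,1-\lambda)$. The ratio $\kappa(q)/\{q(1-q)\}$ is symmetric about $1/2$. Its infimum is 1 on $(0,\lambda_*]$ and $4\lambda_*$ on $[\lambda_*,1/2]$. By (7),

$$
\frac{\phi(q)}{q(1-q)}=|\Delta|\min\Big\{\frac{1-\alpha}{1-q},\ \frac{\alpha}{q}\Big\},
$$

which has infimum $|\Delta|\lambda_*$. ∎

#### B.5 Proof of Theorem 3

Condition on the last $n-s$ observations, and put $a_j=\int_{\mathcal L_j}k\Delta\,dP$. By (5),

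$$
V(\hat g)-V(\hat p)=\sum_ja_j\operatorname{sign}(T_j).
$$

The variable $T_j$ is a sum of $s$ i.i.d. terms with values in $\{-1,0,1\}$. Let $\pi_+$ and $\pi_-$ be the probabilities of $1$ and $-1$. Then $\pi_+-\pi_-=2a_j$ and $\pi_++\pi_-=P(L\in\mathcal L_j)$.

Suppose that $a_j>0$. Reversing all signs shows that $P(T_j=-t)=(\pi_-/\pi_+)^tP(T_j=t)$ for $t>0$. Hence $\mathbb E\operatorname{sign}(T_j)>0$. The case $a_j<0$ is symmetric. This proves that the expected gain is nonnegative, and also the claim about strict positivity.

Next, $|a_j|-a_j\operatorname{sign}(T_j)\le|T_j/s-2a_j|$. The right side has mean at most $\{P(L\in\mathcal L_j)/s\}^{1/2}$. By the Cauchy–Schwarz inequality, the conditional expected gain is at least $\sum_j|a_j|-\sqrt{J/s}$.

Finally, $\Delta_J$ is constant on each cell and $0\le k\le1/2$, so

$$
\sum_j|a_j|\ge\int k|\Delta_J|\,dP-\int k|\Delta-\Delta_J|\,dP\ge\int k|\Delta|\,dP-\int|\Delta-\Delta_J|\,dP .
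$$

Averaging over the last $n-s$ observations completes the proof. ∎

#### B.6 Proof of Theorem 4

Write $\rho=\rho_n$, so that $n\rho^{2+d/\beta}=1$. Constants depend only on $\beta$ and $d$ and may change from line to line.

*A pointwise inequality.* Fix $l$, and let $e=|\hat\tau-\tau|$ and $e'=|\hat\Delta-\Delta|$. In the first case of (6), the conditional regret is zero unless the sign is wrong. If the sign is wrong, the regret is $|\tau|\le e-|\hat\Delta|/2$.

In the other two cases, let $\varsigma=1$ if $\hat\Delta\ge0$ and $\varsigma=-1$ otherwise. By (1), the regret is

$$
\tfrac12(|\tau|-\varsigma\Delta)\le\tfrac12\big(e+e'-|\hat\Delta|/2\big).
$$

Since $|\hat\Delta|\ge\gamma-e'$, the regret in every case is at most

$$
\big(e+\tfrac32e'-\gamma/2\big)^+\le(e-\gamma/5)^++\tfrac32(e'-\gamma/5)^+. \tag{8}
$$

*Upper bounds.* Put $\epsilon=\max(\gamma,\rho)/10$ and $M=\lceil\epsilon^{-1/\beta}\rceil$. Divide $[0,1]^d$ into $J=M^d$ equal cubes. On the cube $\mathcal L_j$, let $\hat\tau$ be the trial average of

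$$
J\,I(L\in\mathcal L_j)(2X-1)(2Y^X-1),
$$

truncated to $[-1,1]$. Define $\hat\Delta$ in the same way from the observational data, with $(Z,Y)$ in place of $(X,Y^X)$.

Before truncation, these estimators are unbiased for the cube averages of $\tau$ and $\Delta$. Those averages are within $\epsilon$ of the values at any point of the cube. Thus $e\le\epsilon+N$ and $e'\le\epsilon+N'$, where $N,N'\le2$ are the absolute errors for the cube averages.

The summands have variance at most $J$ and deviate from their means by at most $2J$. With $\sigma^2=5J/n$, Bernstein's inequality gives $P(N>t)\le2\exp(-t^2/\sigma^2)$ for all $t>0$, and likewise for $N'$. Moreover,

$$
\sigma^2\le C\max(\gamma,\rho)^{-d/\beta}/n\le C\rho^2 .
$$

If $\gamma<\rho$, the mean of (8) is at most $C\rho$. This suffices because $n\gamma^{2+d/\beta}<1$. If $\gamma\ge\rho$, then

$$
\mathbb E(e-\gamma/5)^+\le\int_{\gamma/10}^\infty2\exp(-t^2/\sigma^2)\,dt\le C\rho\exp(-cn\gamma^{2+d/\beta}),
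$$

and the same bound holds for $e'$. Integrating over $l$ gives the upper bound on $\mathcal R_n$.

For $\mathcal R_n^{\mathrm{conv}}$, use $I(\hat\tau>0)$ with $\epsilon=\rho/10$. Its conditional regret is at most $e$, which has mean at most $C\rho$.

*A family of laws.* For the lower bounds, put $\eta=\max(\gamma,\rho/24)$ when all regimes are allowed, and $\eta=\rho/24$ when only conventional regimes are allowed. In both cases $\eta\le1/24$. Let

$$
M=\lfloor(4\eta)^{-1/\beta}/4\rfloor\ \ge\ \max\{1,\ (4\eta)^{-1/\beta}/8\},
$$

and again use $J=M^d$ equal cubes. Let $b_j(l)=\min\{1,4M\operatorname{dist}_\infty(l,\mathbb R^d\setminus\mathcal L_j)\}$. This function equals 1 on a fraction $2^{-d}$ of $\mathcal L_j$. For $\xi\in\{0,1\}^J$, define

$$
\tau_\xi=2\eta-4\eta\sum_j\xi_jb_j .
$$

Over a distance $r$, this function changes by at most $4\eta\min(1,4Mr)\le4\eta(4Mr)^\beta\le r^\beta$.

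Put $\theta=2(\tau_\xi-\gamma)$, so that $|\theta|\le1/4$. Draw $L$, $Z$ and a compliance type independently. Given these, draw independent binary potential outcomes with the following means.

| Type | Probability | $A$ | Mean of $Y^0$ | Mean of $Y^1$ |
|---|---|---|---|---|
| Complier | $1/2$ | $Z$ | $1/2-\gamma$ | $1/2+\gamma$ |
| Always-taker | $1/4$ | $1$ | $1/2-\theta(L)$ | $1/2$ |
| Never-taker | $1/4$ | $0$ | $1/2$ | $1/2+\theta(L)$ |

This law has $\Delta=\gamma$ and CATE $\tau_\xi$, so it belongs to $\mathcal M(\gamma)$. Its observational margin does not depend on $\xi$.

Changing $\xi_j$ affects only trial participants in $\mathcal L_j$. Given their type and treatment, it changes their success probability by at most $8\eta$, within $[1/4,3/4]$. The Kullback–Leibler divergence between the two laws of the data is therefore at most

$$
K=\frac nJ\cdot\frac{(8\eta)^2}{3/16}\le Cn\eta^{2+d/\beta}.
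$$

*Regret in this family.* Let $u(l)=1-\frac14\sum_{a',z}g(a',z,l)$ be the probability that a noncomplier is left untreated. Compliers have a nonnegative mean effect, so the conditional regret of any regime is at least $(-\tau_\xi)^++(\tau_\xi-\gamma)u$. For a conventional regime, it equals $(-\tau_\xi)^++\tau_\xi u$.

Let $\bar u_j$ be the average of $u$ over $\mathcal L_j$. With the corresponding choice of $\eta$, the contribution of $\mathcal L_j$ to the regret is in both cases at least

$$
\frac\eta J\,\bar u_j\quad\text{if }\xi_j=0,\qquad\qquad \frac\eta J\,(2^{1-d}-3\bar u_j)\quad\text{if }\xi_j=1 .
$$

*Lower bounds.* The second expression can be negative, so we use a prior under which $\xi_j=1$ is rare. Put $\delta=2^{-d}/3$, and let the $\xi_j$ be independent Bernoulli variables with mean

$$
\pi=\tfrac18\exp\{-(K+\log2)/\delta\}.
$$

Fix an estimator, an index $j$ and the other coordinates of $\xi$. Let $t_i$ be the mean of $\bar u_j$ when $\xi_j=i$. The expected contribution of $\mathcal L_j$ is at least $\eta/J$ times

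$$
(1-\pi)t_0+\pi(2^{1-d}-3t_1). \tag{9}
$$

If $t_1\le\delta$, then (9) is at least $2^{-d}\pi$.

If $t_1>\delta$, apply the data processing inequality to a Bernoulli variable with success probability $\bar u_j$. This gives $t_1\log(1/t_0)-\log2\le K$, and hence $t_0\ge8\pi$. Then (9) is at least $7\pi-3\pi\ge2^{-d}\pi$.

Summing over $j$ shows that the Bayes regret of every estimator is at least

$$
2^{-d}\eta\pi\ge c\rho\exp(-Cn\eta^{2+d/\beta}).
$$

For conventional regimes, $n\eta^{2+d/\beta}\le1$. For general regimes, $n\eta^{2+d/\beta}\le1+n\gamma^{2+d/\beta}$. This proves both lower bounds. ∎
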